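# Polynomial-time phase transition of Gaussian tensor matching (Many seeds or many layers, under the k-part bipartite planted clique conjecture, Q&A)

Claude

*Autonomous unpublished manuscript*

## 1 Preliminary

**Correlated Gaussian tensors with layers and seeds.**

Fix an order $m\ge2$. We observe $T\ge1$ pairs of tensors $(\mathcal A^t,\mathcal B^t)$, called *layers*, which share one unknown permutation $\pi^*$ of $[n]$:

$$\mathcal B^t_{\boldsymbol\omega}=\rho\,\mathcal A^t_{\pi^*\circ\boldsymbol\omega}+\sqrt{1-\rho^2}\,\mathcal Z^t_{\boldsymbol\omega},\qquad t\in[T].\tag{1}$$

The entries of $\mathcal A$ and $\mathcal Z$ are independent standard normals, and $\rho\in(0,1)$ is known. The index $\boldsymbol\omega$ ranges over $[n]^m$ in the *non-symmetric* model and over the $m$-subsets of $[n]$ in the *symmetric* model. We are also told $s\ge0$ correct matches, called *seeds*. After relabeling, $\pi^*$ fixes $1,\dots,s$ and is uniform on the other indices.

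The non-symmetric case with $T=1$ and $s=0$ is the model of Hu (2022). The case $m=2$ describes two weighted networks with $T$ layers.

We consider three tasks.

- *Exact recovery:* $\mathbb P(\hat\pi=\pi^*)\to1$.
- *Weak recovery:* the expected fraction of non-seed indices with $\hat\pi(i)=\pi^*(i)$ stays bounded away from zero.
- *Weak detection*, for $s=0$: a test distinguishes (1) from independent standard Gaussian $\mathcal A,\mathcal B$ with advantage bounded away from zero. The advantage is the difference of the two acceptance probabilities.

Summing over the $m!$ orderings of each subset and dividing by $\sqrt{m!}$ turns a non-symmetric instance into a symmetric one with the same $\rho$. **It therefore suffices to give algorithms for the symmetric model and lower bounds for the non-symmetric model.**

**MLE and polynomial time.**

Hu (2022) shows that the MLE succeeds for $T=1$ once $\rho^2\gtrsim\log n/n^{m-1}$. With layers, the condition becomes $\rho^2\gtrsim\log n/(Tn^{m-1})$. The MLE is a search over $n!$ permutations, so we ask how much correlation a polynomial-time estimator needs.

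Under Conjecture 1 below, we find the exact order in two regimes.

- With enough seeds, it is $\rho^2\asymp\log n/(Ts^{m-1})$. This includes a single pair of tensors of any order $m\ge3$ with $s=n^b$ seeds, $2m/(3m-2)<b<1$.
- Without seeds and with $T\ge n^m$ layers, it is $\rho^2\asymp1/T$.

**Hardness assumption.**

Consider a matrix of independent uniform signs with $R$ rows and $Lq$ columns. The columns are divided into $L$ known parts of size $q$. Under the null hypothesis we observe this matrix. Under the planted hypothesis, we choose $K$ rows uniformly and a set $S$ consisting of one uniform column from each part, and we set the corresponding $K\times L$ submatrix to $+1$.

**Conjecture 1** ($k$-part bipartite planted clique; Brennan and Bresler, 2020, Conjecture 2.3)**.** *Suppose that $R$ and $Lq$ tend to infinity and are polynomially related, $L=o(q)$, and $K=o(\sqrt R)$. Then no polynomial-time test has advantage bounded away from zero.*

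**Conventions and two cited facts.**

Throughout, $T\le n^{O(1)}$ and all parameter sequences are computable in polynomial time. Algorithms may be randomized, and real arithmetic and Gaussian sampling have unit cost. Distances between laws are in total variation. We write $\|\cdot\|$ for the Euclidean and operator norms.

(F1) Let $V$ be a $d\times r$ standard Gaussian matrix and $t>0$. Then $\|V\|\le\sqrt d+\sqrt r+t$ with probability at least $1-e^{-t^2/2}$. If $d\ge r$, then $\sigma_{\min}(V)\ge\sqrt d-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

(F2) Let $\sigma$ be a uniform permutation of $r\ge2$ points. There is an absolute constant $C_0$ such that every real function $\Phi$ satisfies

$$\mathbb E[\Phi e^\Phi]-\mathbb E[e^\Phi]\log\mathbb E[e^\Phi]\le\frac{C_0}{r}\,\mathbb E\Big[e^{\Phi(\sigma)}\sum_{i<j}\big(\Phi(\sigma)-\Phi(\sigma\circ(i\,j))\big)_+^2\Big].$$

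This is the modified log-Sobolev inequality for random transpositions (Gao and Quastel, 2003; Bobkov and Tetali, 2006), combined with $e^x-e^y\le(x-y)e^x$.

## 2 Theorem

Both theorems hold in the non-symmetric and in the symmetric model.

**Theorem 1** (Polynomial-time threshold with seeds)**.** *Fix $m\ge2$ and $\delta\in(0,1)$, and suppose that*

$$n^\delta\le s\le n/2,\qquad T\,s^{3m/2-1}\ge n^{m+\delta}.\tag{2}$$

*There are constants $C=C(m)$ and $c=c(m,\delta)>0$ such that the following hold.*

1. *If $\rho^2\ge\dfrac{C\log n}{Ts^{m-1}}$, exact recovery is possible in polynomial time.*
2. *If $\rho^2\le\dfrac{c\log n}{Ts^{m-1}}$ and Conjecture 1 holds, weak recovery is impossible in polynomial time.*

For example, take one pair of order-3 tensors with $n^{0.9}$ seeds. Under the conjecture, polynomial time requires $\rho^2$ of order $\log n/n^{1.8}$. The MLE succeeds at order $\log n/n^2$ without any seed.

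**Theorem 2** (Polynomial-time threshold without seeds)**.** *Fix $m\ge2$, and suppose that $s=0$ and $T\ge n^m$.*

1. *If $\rho^2T\ge c$ for any fixed $c>0$, exact recovery is possible in polynomial time. The exponent depends on $c$.*
2. *If $\rho^2T\to0$ and Conjecture 1 holds, weak recovery and weak detection are both impossible in polynomial time.*

The lower bounds encode a planted clique as a permutation of *groups* of indices (Proposition 2). For Theorem 1, the main step is Proposition 3. It chooses bijections between the groups so that one sample of noise serves as the seed information for whichever permutation the clique encodes.

*Proof of Theorem 1.* Part 1 is Proposition 1(b). For Part 2, suppose that a polynomial-time estimator for the non-symmetric model has expected fraction of correct matches at least $\varepsilon>0$ for all large $n$. We construct a test that contradicts Conjecture 1.

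**Step 0: parameters.** Put $\gamma=\delta/(4m)$ and $g=\lfloor\sqrt s\,n^{-\gamma}\rfloor$. Then $n^{\delta/4}\le g\le\sqrt s$ for large $n$.

We may assume that $g$ divides $N=n-s$, by adding fewer than $g$ seeds. Indeed, extra seeds can be forgotten by randomly relabeling the indices of $\mathcal B$ outside the original seed set. This changes the fraction of correct matches by $o(1)$ and changes $s$ by a factor of at most 2.

Set

$$k=N/g,\qquad\mu=n^{-\gamma/2},\qquad M=\max\{k^m,\;Ts^{m-2}g^2\}.$$

We have $k\ge\sqrt n/3$ and $\mu\ge k^{-1/3}$. By the choice of $g$ and by (2),

$$Ts^{m-2}g^2\le Ts^{m-1}n^{-2\gamma},\qquad k^m=O\big(n^{m+\delta/4}s^{-m/2}\big)=O\big(Ts^{m-1}n^{-3\delta/4}\big).$$

Hence $\rho^2M=O(n^{-2\gamma}\log n)$, and for large $n$

$$4\rho\sqrt M\le\mu.\tag{3}$$

**Step 1: a hidden permutation of groups.** Apply Proposition 2 to the clique instance. It returns an array $Y$ indexed by the nonzero $z\in(\{0\}\cup[k]^2)^m$. At a cost of $o(1)$, we treat its entries as independent normals of variance one. Their means are zero under the null. Under the planted hypothesis, given $S$, the means are

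$$\mathbb EY_z=\mu\prod_{r=1}^m\Pi_{z_r},\qquad\Pi_0=1,\quad\Pi_{(a,b)}=\mathbb 1\{\pi_S(a)=b\},\tag{4}$$

where $\pi_S$ is a permutation of $[k]$.

**Step 2: bijections between groups.** Independently, run the sampler of Proposition 3 on the $N$ non-seed indices. It returns two partitions $(G_a)_{a\in[k]}$ and $(G'_b)_{b\in[k]}$ into groups of size $g$, bijections $\tau_{ab}:G_a\to G'_b$, and a binary $N\times N$ matrix $H$. Let $G_0=G'_0=[s]$, and let $\tau_{00}$ be the identity. Under the planted hypothesis, let $\pi^*$ fix the seeds and put

$$\pi^*(i)=\tau_{a,\pi_S(a)}(i)\qquad\text{for }i\in G_a,\ a\in[k].\tag{5}$$

The reduction knows every $\tau_{ab}$, but it does not know $\pi^*$.

**Step 3: the tensors.** Draw a standard Gaussian $\mathcal A$ independently of everything above. We generate each entry of $\mathcal B$ according to how many of its $m$ positions hold a non-seed index.

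*No such position.* Generate the entry directly from (1).

*Exactly one such position.* For a non-seed $i$, let $\mathcal A_{[i]}$ and $\mathcal B_{[i]}$ collect the $d=mTs^{m-1}$ entries of this kind that contain $i$. By (2), $d\ge n^{m/2}\ge N$.

Put $\nu=4\rho\sqrt d$, so that $\nu^2\le2^{m+3}mc\log n$. Choose $c$ so small that

$$\Lambda:=\exp\big(\nu^2/2+2\nu\sqrt{\log n}\big)\le n^{\delta/48}.$$

The numbers $\theta_0,f_0$ of Proposition 3 are at most $g^{-1/6}\le n^{-\delta/24}\le1/(4\Lambda)$. We may therefore apply Proposition 4 independently to each entry of $H$, which gives a real matrix $y$.

Let $V$ be the $d\times N$ matrix with columns $\mathcal A_{[l]}$. Generate $\mathcal B_{[i]}$ from $V$ and row $i$ of $y$ by Proposition 5, with $(\nu,d)$ in place of $(\mu,M)$.

*At least two such positions.* Take $\boldsymbol a\in\{0,\dots,k\}^m$ with $j\ge2$ nonzero coordinates, and consider the block $I_{\boldsymbol a}=[T]\times G_{a_1}\times\dots\times G_{a_m}$. Let $V_{\boldsymbol a}$ have one column for each of the $k^j$ vectors $\boldsymbol b\in\{0,\dots,k\}^m$ with the same zero coordinates as $\boldsymbol a$. This column is

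$$\Big(\mathcal A^t_{\tau_{a_1b_1}(i_1),\dots,\tau_{a_mb_m}(i_m)}\Big)_{(t,i_1,\dots,i_m)\in I_{\boldsymbol a}}.$$

The entries of $V_{\boldsymbol a}$ are distinct entries of $\mathcal A$, so $V_{\boldsymbol a}$ is standard Gaussian. Its dimensions $Ts^{m-j}g^j$ and $k^j$ are at most $M$.

Let $Y_{\boldsymbol a}$ be the vector whose $\boldsymbol b$-th coordinate is $Y_z$, where $z_r=(a_r,b_r)$ if $a_r\ne0$ and $z_r=0$ otherwise. Generate $\mathcal B$ on $I_{\boldsymbol a}$ from $V_{\boldsymbol a}$ and $Y_{\boldsymbol a}$ by Proposition 5, which applies by (3). Different blocks use disjoint entries of $Y$.

**Step 4: the planted law.** Fix $S$. By a union bound, the norm bounds required by Proposition 5 all hold with probability $1-o(1)$. By (4), the mean of $Y_{\boldsymbol a}$ is $\mu$ times a coordinate vector. By (5), this vector selects the column of $V_{\boldsymbol a}$ that equals $\pi^*\circ\mathcal A$ on $I_{\boldsymbol a}$.

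Thus, given $\mathcal A$ and the output of Step 2, the entries with zero or at least two non-seed positions follow (1). This conditional law depends on Step 2 only through $\pi^*$. The remaining entries are generated from $H$, $\mathcal A$ and fresh randomness. So, up to an error of $o(1)$, the law of $(\pi^*,\mathcal A,\mathcal B)$ depends on Step 2 only through the law of $(\pi^*,H)$.

Replace this law by the ideal law in Proposition 3, at a cost of $o(1)$. By Proposition 4, up to a further error of $O(1/n)$, the rows of $y$ are then independent $\mathcal N(\nu e_{\pi^*(i)},I)$ given $\pi^*$. By Proposition 5, the remaining entries follow (1) as well. Hence $(\pi^*,\mathcal A,\mathcal B)$ is within $o(1)$ of the seeded model.

**Step 5: the test.** Run the estimator on $(\mathcal A,\mathcal B)$. For $a,b\in[k]$, set

$$Q_{ab}=\frac1g\,\big|\{i\in G_a:\hat\pi(i)\in G'_b\}\big|,\qquad Y'_{ab}=Y_{((a,b),0,\dots,0)}.$$

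Then $\|Q\|_F^2\le k$. Step 3 did not use $Y'$, so the noise in $Y'$ is independent of $Q$. Accept if $\langle Q,Y'\rangle\ge\varepsilon\mu k/4$.

Under the null, the statistic is conditionally a centered normal of variance at most $k$. Since $\mu\sqrt k\to\infty$, the test accepts with probability $o(1)$.

Under the planted hypothesis, the fraction of correct matches is at least $\varepsilon/2$ with probability at least $\varepsilon/2-o(1)$. On this event, the conditional mean of the statistic is $\mu\sum_aQ_{a,\pi_S(a)}\ge\varepsilon\mu k/2$. The test therefore has advantage at least $\varepsilon/2-o(1)$, which contradicts Conjecture 1. □

*Proof of Theorem 2.* **Part 2.** Run the preceding reduction with

$$s=0,\qquad g=1,\qquad k=n,\qquad M=T,\qquad\mu=\max\{4\rho\sqrt T,\;n^{-1/3}\}\to0.$$

In Step 2, take two independent uniformly ordered partitions into singletons, which makes $\pi^*$ uniform. No matrix $H$ is needed, because every entry has $m\ge2$ non-seed positions. The bound $k^m\le M$ is the hypothesis $T\ge n^m$. Steps 4 and 5 now rule out weak recovery.

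Under the null, Proposition 5 produces, up to $o(1)$, a tensor $\mathcal B\sim\mathcal N(0,(1-\rho^2)I)$ independent of $\mathcal A$. The Kullback–Leibler divergence of this Gaussian law from $\mathcal N(0,I)$ is $O(\rho^4Tn^m)=O((\rho^2T)^2)=o(1)$. Both hypotheses are thus mapped correctly, which rules out weak detection.

**Part 1.** We work in the symmetric model. We may assume that $\pi^*$ is known on a constant number of indices. Indeed, we can try all their images and return the candidate permutation of largest likelihood. By Proposition 1(a), with probability $1-o(1)$ this is $\pi^*$ whenever $\pi^*$ is a candidate.

Relabel so that the known indices are fixed by $\pi^*$. Keeping only the subsets that contain a given $m-2$ of them reduces the problem to $m=2$. Let $\mathcal K$ be the set of the other known indices. Its constant size is chosen below.

Let $V$ be the matrix whose columns are the vectors $(\mathcal A^t_e)_{t\in[T]}$, one for each edge $e$. It has at most $T/2$ columns, so $\sigma_{\min}(V)\ge\sqrt T/4$ with probability $1-o(1)$, by (F1). For each edge $e$, compute

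$$\tfrac{\sqrt T}{4}\,(V^\top V)^{-1}V^\top(\mathcal B^t_e)_{t\in[T]},$$

and add independent Gaussian noise to bring its conditional covariance up to $I$. Split the resulting array $X$ into $X^\pm=(X\pm W)/\sqrt2$, where $W$ is a fresh standard Gaussian array. Given $\pi^*$, we obtain independent variables

$$X^\pm_{e,e'}\sim\mathcal N\big(\nu\,\mathbb 1\{e'=\pi^*(e)\},1\big),\qquad\nu=\rho\sqrt{T/32}\ge\sqrt{c/32}.$$

Divide the unknown indices into halves $I$ and $J$. Let $x$ and $y$ be the indicator vectors of the pairs $(i,\pi^*(i))$ within $I\times I$ and $J\times J$, respectively. With probability $1-o(1)$, each has at least $n/5$ ones.

Fix a constant $0<\eta\le1/10$ with $3\sqrt\eta\le\nu/25$, and choose $|\mathcal K|$ so that $e^{-|\mathcal K|\nu^2/8}\le\eta$. Keep a pair $(i,a)$ of $I\times I$ or $J\times J$ if

$$\sum_{r\in\mathcal K}X^+_{\{i,r\},\{a,r\}}\ge|\mathcal K|\nu/2.$$

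These decisions are independent, and each errs with probability at most $\eta$. With probability $1-o(1)$, at most $\eta n^2$ pairs are kept, including at least $n/6$ ones of each of $x$ and $y$.

Define matrices $U^\pm$ with rows $(i,a)\in I\times I$, columns $(j,b)\in J\times J$, and entries $X^\pm_{\{i,j\},\{a,b\}}$. Then

$$U^\pm=\nu xy^\top+\nu E+W^\pm.$$

Here $W^\pm$ are standard Gaussian matrices, independent of each other and of the kept pairs. The matrix $E$ indicates the crossed case $a=\pi^*(j)$, $b=\pi^*(i)$. It has at most one nonzero entry in each row and column, so $\|E\|\le1$.

Restrict $U^+$ to the kept rows and columns. Its rank-one part has norm at least $\nu n/6$. By (F1), the rest has norm at most $\nu+3\sqrt\eta\,n\le\nu n/24$ with probability $1-o(1)$. The top right singular vector $v$, extended by zeros, therefore satisfies

$$|\langle v,y\rangle|\ge\Big(1-2\cdot\frac{\nu n/24}{\nu n/6}\Big)\sqrt{n/6}\ge\sqrt n/5.$$

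With probability $1-o(1)$, every entry of $U^-v-\nu\langle y,v\rangle x$ is $O(\nu+\sqrt{\log n})$. Thresholding $|U^-v|$ at $\nu\sqrt n/10$ then recovers $x$ exactly.

We now have at least $n/5$ correct matches, and this set depends only on $\pi^*$. Since $\rho^2Tn\gg\log n$, Proposition 1(b) with these seeds recovers the rest of $\pi^*$. □

**Proposition 1** (MLE and the seeded estimator)**.** *There is a constant $C=C(m)$ such that, in either model and for every fixed $\pi^*$:*

*(a) the MLE achieves exact recovery if $\rho^2Tn^{m-1}\ge C\log n$;*

*(b) a polynomial-time estimator achieves exact recovery if $s\ge m-1$ and $\rho^2Ts^{m-1}\ge C\log n$.*

*Proof of Proposition 1.* Let $b=\rho v+\sqrt{1-\rho^2}\,z$, where $z$ is standard Gaussian and independent of $(v,v')$. Suppose that $r$ coordinates of $v-v'$ are independent $\mathcal N(0,2)$. The Gaussian tail bound, used as in Hu (2022), gives

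$$\mathbb P\big(\|b-\rho v'\|\le\|b-\rho v\|\big)\le\mathbb E\,e^{-\rho^2\|v-v'\|^2/8}\le(1+\rho^2/2)^{-r/2}\le e^{-\rho^2r/6}.\tag{6}$$

(a) The MLE minimizes $\|\mathcal B-\rho\,\pi\circ\mathcal A\|_F$. Take $\pi^*$ to be the identity, and let $\pi$ move $d$ points. If $\pi(i)\ne i$, every subset that contains $i$ but not $\pi(i)$ is moved. Each subset is counted at most $m$ times. So at least $\frac{Td}{m}\binom{n-2}{m-1}$ entries are moved, in either model.

A cycle of $\ell\ge2$ entries contains at least $\ell/3$ disjoint consecutive pairs, and disjoint pairs give independent differences. Hence (6) applies with $r\ge\frac{Td}{3m}\binom{n-2}{m-1}$ and gives a probability of at most $n^{-2d}$ when $C$ is large. At most $n^d$ permutations move $d$ points, and $\sum_{d\ge2}n^{-d}\to0$.

(b) For each non-seed $i$, let $a_i$ and $b_i$ collect the $r=T\binom{s}{m-1}$ entries of $\mathcal A$ and $\mathcal B$ indexed by $i$ followed by $m-1$ increasing seeds. Let $\hat\pi(i)$ minimize $\|b_i-\rho a_l\|$ over non-seeds $l$. By (6), the error probability is at most $n^2e^{-\rho^2r/6}$, which tends to zero when $C$ is large. □

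**Proposition 2** (From a planted clique to a permutation)**.** *Let $k\to\infty$ and $k^{-1/3}\le\mu\to0$. There are parameters $(R,K,L,q)$, polynomial in $k$ and covered by Conjecture 1, and a polynomial-time map from the clique instance to an array $Y$ indexed by the nonzero $z\in(\{0\}\cup[k]^2)^m$, with the following properties.*

- *Under the null, $Y$ is within $o(1)$ of $\mathcal N(0,I)$.*
- *Under the planted hypothesis, given $S$, it is within $o(1)$ of the Gaussian law with covariance $I$ and mean (4), uniformly in $S$. Here $\pi_S$ is a permutation of $[k]$ determined by $S$.*

*Proof of Proposition 2.* Put $p=\lceil\sqrt k\rceil$, $q=\lfloor k/p\rfloor$ and $h=\lceil\mu^{-1/(2m)}\rceil$. Identify $[k]$ with $k$ cells of a $p\times p$ grid, filled one wrapped diagonal after another. Every horizontal and every vertical line then contains at least $q$ of these cells.

Divide the horizontal lines into $\lceil p/h\rceil$ bundles of at most $h$ lines, and do the same for the vertical lines. Associate one part of the clique instance with each bundle, so that $L=2\lceil p/h\rceil=o(q)$. Label the columns of each part $0,\dots,q-1$. Then $S$ assigns a shift to each bundle.

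Define $\pi_S$ by rotating the cells of each horizontal line by its shift, and then rotating the cells of each vertical line by its shift. This is a permutation for every $S$.

A cell $a$ can reach a cell $b$ only through the intersection of the horizontal line of $a$ with the vertical line of $b$. This determines both shifts. Call $(a,b)$ *impossible* if the intersection is not one of the $k$ cells or a required shift exceeds $q-1$. Otherwise,

$$\Pi_{(a,b)}=\mathbb 1\{U(a,b)\subseteq S\}$$

for a known set $U(a,b)$ of two columns of the instance. Given this set, the pair $(a,b)$ is determined by its two lines. So at most $h^2$ pairs share the same set.

If $z$ contains no impossible pair, let $U(z)$ be the union of the sets of its nonzero coordinates. It is nonempty, and it has at most $m$ columns from horizontal bundles and $m$ from vertical ones. Hence at most $F=(1+m^2h^2)^m$ indices $z$ share the same $U(z)$.

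For a row $x\in\{\pm1\}^{Lq}$ of the instance, put $\xi_z(x)=\prod_{v\in U(z)}x_v$, and put $\xi_z(x)=0$ if $z$ contains an impossible pair. Then $\|\xi(x)\|^2\le D:=(k^2+1)^m$. For a uniform row, $\xi$ has mean zero and a known covariance $\Gamma$. Its nonzero part consists of all-ones blocks of size at most $F$, so $\|\Gamma\|\le F$. For a planted row, $\mathbb E\xi_z=\prod_r\Pi_{z_r}$.

Take $R=D^4$ and $K=\lceil\mu\sqrt{2FR}\rceil$. Since $\mu\sqrt F=O(\sqrt\mu)$, we have $K=o(\sqrt R)$. With $x_1,\dots,x_R$ the rows of the instance, output

$$Y=\frac1{\sqrt{2FR}}\sum_{i=1}^R\xi(x_i)+W,\qquad W\sim\mathcal N\Big(0,\,I-\frac\Gamma{2F}\Big).$$

The covariance of $W$ is at least $I/2$. For every measurable set $E$, the function $v\mapsto\mathbb P(v+W\in E)$ therefore has its first three derivatives along unit vectors bounded by an absolute constant.

Under the null, replace the $\xi(x_i)$ one at a time by independent $\mathcal N(0,\Gamma)$ vectors. The first two moments agree, so by Taylor's theorem each replacement changes $\mathbb P(Y\in E)$ by $O((D/R)^{3/2})$. The total error is $O(D^{3/2}/\sqrt R)=o(1)$, and the final law is $\mathcal N(0,I)$.

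Planting the clique changes $K$ independent summands. The resulting change in $Y$ has mean within $\sqrt{D/R}$ of the vector (4). Its expected squared distance from its mean is $O(KD/R)=o(1)$. The bound on the first derivative completes the proof. □

**Proposition 3** (Bijections adapted to noise)**.** *Let $N=kg\to\infty$, with $g\ge N^\eta$ for a fixed $\eta>0$. In polynomial time, one can sample two partitions $(G_a)$ and $(G'_b)$ of $[N]$ into $k$ groups of size $g$, bijections $\tau_{ab}:G_a\to G'_b$, and a matrix $H\in\{0,1\}^{N\times N}$ with the following property.*

*Fix any permutation $\pi$ of $[k]$, and put $\pi^*(i)=\tau_{a,\pi(a)}(i)$ for $i\in G_a$. Uniformly in $\pi$, the pair $(\pi^*,H)$ is within $o(1)$ of the law under which $\pi^*$ is uniform and, given $\pi^*$, the entries of $H$ are independent with*

$$\mathbb P(H_{il}=1)=\begin{cases}1-f_0,&l=\pi^*(i),\\\theta_0,&l\ne\pi^*(i).\end{cases}$$

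*Here $\theta_0$ and $f_0$ are explicit numbers in $(0,g^{-1/6}]$.*

*Proof of Proposition 3.* Put

$$\theta=g^{-1/6},\quad f=\theta^2,\quad\bar d=\frac{1-\theta}\theta,\quad u=\frac{\bar d}N,\quad\theta_0=\theta(1-u),\quad f_0=f(1-\theta).$$

Note that $u\le f$.

**The sampler.** Start with both partitions equal to consecutive intervals, and draw the entries of $H$ independently from $\mathrm{Bernoulli}(\theta)$. Independently declare each row *idle* with probability $f$ and *active* otherwise. Order each group $G_a$ with its active rows first.

For each $(a,b)$, construct $\tau_{ab}$ greedily, using fresh randomness. Each active row $i\in G_a$ in turn inspects the unassigned columns of $G'_b$ in a uniformly random order. It takes the first column $l$ with $H_{il}=1$, or the last column if there is none. The idle rows then take the remaining columns at random.

Finally, relabel the rows and the columns by two independent uniform permutations, carrying the partitions and bijections along.

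**The aligned matrix.** Let $H^\circ_{ij}=H_{i,\pi^*(j)}$. Relabeling the columns leaves $H^\circ$ unchanged and makes $\pi^*$ uniform and independent of $H^\circ$. Relabeling the rows applies the same uniform permutation to both indices of $H^\circ$. It remains to find the law of $H^\circ$ after this operation. We first describe it before relabeling.

Condition on the set $\mathcal I$ of active rows. Let $J_i$ be the set of rows after $i$ in its group. In the block $(a,\pi(a))$, an active row $i$ rejects $d_i$ columns. The $d_i$ are independent geometric variables of mean $\bar d$, truncated at $|J_i|$.

Given $d_i$ and the column taken, the rejected columns form a uniform $d_i$-subset of the other unassigned columns. Those other columns are later assigned to the rows of $J_i$, in a way that does not depend on which of them row $i$ rejected.

Consequently, given $\mathcal I$ and $(d_i)$, the matrix $H^\circ$ has the following law. Choose independent uniform subsets $D_i\subseteq J_i$ of sizes $d_i$, for $i\in\mathcal I$. Set $H^\circ_{ij}=0$ for $j\in D_i$, and set $H^\circ_{ii}=1$ for each active $i$ with $d_i<|J_i|$. All other entries are independent $\mathrm{Bernoulli}(\theta)$.

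Put $d_*=\theta^{-1}\log^2N$. By Chernoff's bound, the geometric tail and Chebyshev's inequality, the following hold with probability $1-o(1)$:

- every group has between $fg/2$ and $2fg$ idle rows;
- $\max_id_i\le d_*<fg/2$;
- $\Delta:=\sum_id_i=N\bar d\,(1+O(f))$.

The last statement uses $f^2N\to\infty$. Condition on such $\mathcal I$ and $(d_i)$. Every active row has $|J_i|\ge fg/2$, so its diagonal entry is 1. The idle diagonal entries are $\mathrm{Bernoulli}(\theta)$, independently of all other entries.

We show that, after a uniform relabeling of $\mathcal I$ alone, the off-diagonal entries are within $o(1)$ of independent $\mathrm{Bernoulli}(\theta_0)$ variables. This suffices. Averaging over $\mathcal I$ makes the diagonal independent $\mathrm{Bernoulli}(1-f_0)$, and the resulting law is invariant under any further relabeling.

**The second moment.** Let $D$ and $D'$ be independent copies of the relabeled set $\{(i,j):j\in D_i\}$. Both have size $\Delta$. Given $D$, an off-diagonal entry $e$ has mean $\theta_0+\theta(u-\mathbb 1_D(e))$. Put

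$$\beta=\frac{\theta^2}{\theta_0(1-\theta_0)}=\theta(1+o(1)).$$

The $\chi^2$-divergence from the $\mathrm{Bernoulli}(\theta_0)$ product law satisfies

$$1+\chi^2=\mathbb E\prod_e\Big[1+\beta\big(u-\mathbb 1_D(e)\big)\big(u-\mathbb 1_{D'}(e)\big)\Big].$$

Define $\beta'$ by $1+\beta'=(1+\beta)e^{2\beta u}$, so that $\beta'=\beta(1+O(f))$. Checking the four cases $x,x'\in\{0,1\}$ gives

$$0\le1+\beta(u-x)(u-x')\le(1+\beta')^{xx'}\exp\big(\beta u^2-\beta u(x+x')\big).$$

Therefore

$$1+\chi^2\le\exp\big(\beta\bar d^2-2\beta u\Delta\big)\;\mathbb E(1+\beta')^{|D\cap D'|}.\tag{7}$$

Let $P_{ij}=d_i\,\mathbb 1\{j\in J_i\}/|J_i|$ for active $i$, and $P_{ij}=0$ for idle $i$. For sampling without replacement, $\mathbb P(U\subseteq D_i)\le\prod_{j\in U}P_{ij}$. Expanding $(1+\beta')^{|D\cap D'|}$ over the subsets of $D\cap D'$ gives

$$\mathbb E(1+\beta')^{|D\cap D'|}\le\mathbb E\,e^{\beta'Z},\qquad Z=Z(\sigma)=\sum_{i,j}P_{ij}P_{\sigma(i)\sigma(j)},\tag{8}$$

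where $\sigma$ permutes $\mathcal I$ uniformly and fixes the idle indices.

The matrix $P$ has zero diagonal and total sum $\Delta$, and its entries are at most $2d_*/(fg)$. Its row and column sums are at most $\ell=d_*(1+\log N)$, because the sizes $|J_i|$ are distinct within a group. Treating active and idle $j$ separately,

$$\mathbb EZ\le\frac{\Delta^2}{|\mathcal I|(|\mathcal I|-1)}+2fN\,\frac{\ell^2}{|\mathcal I|}\le\bar d^2+O(f\ell^2)=\bar d^2+O(\log^6N).\tag{9}$$

**Concentration.** Let $Z_i$ be the sum of the terms of $Z$ in which $i$ is one of the two summation indices. Then $\sum_iZ_i=2Z$, and

$$Z_i\le\zeta:=\frac{4d_*\ell}{fg}=O(\theta^2\log^5N)=o(1).$$

All terms are nonnegative, so $Z(\sigma)-Z(\sigma\circ(i\,j))\le Z_i+Z_j$. Summing over $i<j$ in $\mathcal I$,

$$\sum_{i<j}\big(Z(\sigma)-Z(\sigma\circ(i\,j))\big)_+^2\le2|\mathcal I|\sum_iZ_i^2\le4|\mathcal I|\,\zeta Z.$$

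Let $\psi(\lambda)=\log\mathbb Ee^{\lambda Z}$. For $\lambda>0$, (F2) with $\Phi=\lambda Z$ gives $\lambda\psi'-\psi\le4C_0\zeta\lambda^2\psi'$. Equivalently, $(\psi/\lambda)'\le4C_0\zeta\psi'$. Integrating from 0 to $\beta'$ yields

$$\psi(\beta')\le\frac{\beta'\,\mathbb EZ}{1-4C_0\zeta\beta'}\le\beta\bar d^2+o(1).\tag{10}$$

The last step uses (9), $\beta\log^6N\to0$, $f\beta\bar d^2=O(\theta)$ and $\zeta\beta^2\bar d^2=O(\zeta)$.

Finally, $\beta u\Delta=\beta\bar d^2(1+O(f))=\beta\bar d^2+o(1)$. Combining (7), (8) and (10),

$$\log(1+\chi^2)\le\beta\bar d^2-2\beta\bar d^2+\beta\bar d^2+o(1)=o(1).$$

Total variation is at most $\sqrt{\chi^2}$, which completes the proof. □

**Proposition 4** (From a bit to a Gaussian)**.** *Let $\nu>0$, $\Lambda=\exp(\nu^2/2+2\nu\sqrt{\log n})$, and $\theta_0,f_0\le1/(4\Lambda)$. For large $n$, there is a random map, computable in expected time $O(\Lambda)$, that sends $\mathrm{Bernoulli}(\theta_0)$ to $\mathcal N(0,1)$ and sends $\mathrm{Bernoulli}(1-f_0)$ to a law within $O(n^{-2})$ of $\mathcal N(\nu,1)$.*

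*Proof of Proposition 4.* Let $\varphi$ and $\varphi_\nu$ be the two normal densities. Clip the ratio $\varphi_\nu/\varphi$ to $[1/\Lambda,\Lambda]$, multiply by $\varphi$, and normalize to obtain a density $\tilde\varphi$.

Clipping acts only on $x<-2\sqrt{\log n}$, which has $\varphi$-mass at most $n^{-2}$, and on $x>\nu+2\sqrt{\log n}$, which has $\varphi_\nu$-mass at most $n^{-2}$. Hence $\|\tilde\varphi-\varphi_\nu\|_1=O(n^{-2})$ and $1/(2\Lambda)\le\tilde\varphi/\varphi\le2\Lambda$.

On input 1 or 0, sample respectively from

$$w_1=\frac{(1-\theta_0)\tilde\varphi-f_0\varphi}{1-\theta_0-f_0},\qquad w_0=\frac{(1-f_0)\varphi-\theta_0\tilde\varphi}{1-\theta_0-f_0}.$$

Both are nonnegative, integrate to one, and are at most $O(\Lambda)\varphi$, so rejection sampling applies. Direct calculation gives $\theta_0w_1+(1-\theta_0)w_0=\varphi$ and $(1-f_0)w_1+f_0w_0=\tilde\varphi$. □

**Proposition 5** (Linear simulation)**.** *Let $V$ be a standard Gaussian matrix with both dimensions at most $M$. Let $\rho\le1/2$ and $\mu\ge4\rho\sqrt M$. Then $\|V\|\le3\sqrt M$ with probability at least $1-e^{-M/2}$. On this event, an independent sample $y\sim\mathcal N(\mu x,I)$ can be converted into a sample of $\mathcal N(\rho Vx,(1-\rho^2)I)$, given $V$, without knowing $x$.*

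*Proof of Proposition 5.* The norm bound is (F1). It gives $(\rho/\mu)^2\|V\|^2\le9/16\le1-\rho^2$. Output $(\rho/\mu)Vy$ plus an independent centered Gaussian vector with covariance $(1-\rho^2)I-(\rho/\mu)^2VV^\top$. If the norm bound fails, output zero. □

## 3 Q&A

1. **What was known before?**

   For one pair of Gaussian graphs, the statistical threshold is $\rho^2\sim4\log n/n$ (Ganassali, 2020; Wu et al., 2022). Ding and Li (2022) give a polynomial-time algorithm at every constant correlation. Mossel and Xu (2020) study algorithms with seeds, and Wang et al. (2023) study algorithms with attributes at vanishing correlation.

   The published evidence for hardness that we know of comes from low-degree polynomials (Ding et al., 2023; Li, 2025; Even and Ganassali, 2025). Under Conjecture 1, the lower bounds here apply to every polynomial-time algorithm. Within the stated ranges they match the algorithms in order, including the logarithm in Theorem 1.

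2. **Which ideas are borrowed?**

   The estimator in Proposition 1(b) is Gaussian database alignment (Dai et al., 2019). Guessing a few matches before a spectral step is the device of Alon et al. (1998). Products of signs over a clique appear in the parity tensors of Brubaker and Vempala (2009), and the two rotations in Proposition 2 form a two-round Feistel network. Proposition 4 is a rejection kernel in the sense of Ma and Wu (2015) and Brennan et al. (2018). Proposition 5 is the covariance completion used by Brennan and Bresler (2020).

3. **Why is Proposition 3 needed?**

   At $\rho^2Ts^{m-1}=c\log n$, the seeds give each true pair a signal-to-noise ratio of order $\log n$. Proposition 2 supplies only a vanishing one. Proposition 3 creates the missing signal by making $\pi^*$ depend on $H$. This selection disturbs the rest of $H$, and the second moment calculation shows that the disturbance disappears once the groups are hidden and the density is adjusted.

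   Correlation itself is easy to detect here: the entries indexed only by seeds suffice once $\rho^2Ts^m\to\infty$. So Theorem 1 gives conditional hardness of recovery where detection is easy. Bresler and Jiang (2023) obtained such a separation by reduction for planted dense subgraphs.

4. **Does symmetry change the polynomial-time threshold?**

   Under Conjecture 1, it does not change the order of the threshold in either theorem. The proof of Proposition 1(a) also supplies, for every order, the lower bound on the number of moved symmetric edges that Hu (2022) left as a difficulty.

5. **What is not proved?**

   The lower bounds assume the $k$-part bipartite conjecture, and we do not derive them from the ordinary planted clique conjecture. Theorem 1 needs it only for $L\le q^{1-\epsilon}$ and $K\le R^{1/2-\epsilon}$ with a fixed $\epsilon>0$, because $\mu$ is polynomially small there.

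   The constants $c$ and $C$ in Theorem 1 do not match. We also do not determine the threshold outside (2) and the range of Theorem 2. In particular, the theorems do not settle the case of one pair of tensors without seeds.
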